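# COMPATIBILITY AND ATTAINABILITY OF TREE-STRUCTURED MATRICES OF MEASURES OF CONCORDANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every $d\times d$ correlation matrix is a Spearman's rho matrix if and only if $d\le 9$. The much larger matrices used in risk aggregation are typically organized along a tree. We study their compatibility in terms of their width, the largest rank of an off-diagonal block in an optimal binary hierarchy of the variables. In every dimension, each correlation matrix of width at most two is attainable by Spearman's rho, and by every transformed rank correlation coefficient with a symmetric unimodal score distribution. This covers all positive semi-definite hierarchical matrices, whatever the signs and the ordering of their entries. The bound is sharp: at width three, deciding Spearman compatibility is NP-hard. For Kendall's tau and Blomqvist's beta, the problem is NP-complete already for block matrices with a single between-group entry. Approximate compatibility nevertheless admits a dimension reduction at every fixed width. A correlation matrix of width at most $k$ has a principal submatrix, of size bounded in terms of $k$ and $\varepsilon$ only, which determines its entrywise distance from compatibility up to $\varepsilon$. The same submatrix serves all measures of concordance with convex compatible sets.

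**Keywords:** Transformed rank correlation coefficients, compatibility, attainability, hierarchical matrices, rank-width, cut polytope, dimension reduction.

## 1. Introduction

Dependence among risks is often specified by a matrix of pairwise measures of concordance. Such a matrix is *compatible* if some random vector realizes it, and *attainability* asks for a construction of that vector; see Embrechts et al. (2002). Hofert and Koike (2019) treated both problems for the $G$-transformed rank correlation coefficients $\kappa_G$, which include Spearman's rho $\rho_{\mathrm S}$ and Blomqvist's beta $\beta$.

For unstructured matrices, positive semi-definiteness implies $\rho_{\mathrm S}$-compatibility if $d\le9$ (Devroye and Letac, 2015). It does not if $d\ge12$ (Wang et al., 2019), nor if $d=10,11$ (Wang and Zhang, 2026; see also Phillips, 2026). The compatible matrices of $\beta$ and of Kendall's tau $\tau$ form the cut polytope (Hofert and Koike, 2019; McNeil et al., 2022), for which membership is NP-complete (Pitowsky, 1991).

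In applications $d$ is large, but the risks are grouped by business line, sector or region. Hofert and Koike (2019) therefore asked whether block structure reduces compatibility to a problem of lower dimension. Their Section 4.4 gives two sufficient conditions. One concerns a subclass of block Spearman's rho matrices. The other concerns hierarchical matrices whose entries are non-negative and increase away from the root. They left dimension reduction for general $\kappa_G$ open.

We measure structure by the *width* of a matrix, introduced in Section 2. Block and hierarchical matrices have width one, and bi-factor matrices have width at most two. We answer the following questions.

1) *Up to which width is every correlation matrix a Spearman's rho matrix?* The answer is two, with no restriction on the dimension. For hierarchical matrices, the test and the sampling algorithm take $O(d)$ operations. (See Sections 3 and 4.2.)

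2) *Is there an efficient exact test at larger widths, or for other measures?* Unless P = NP, there is none for $\rho_{\mathrm S}$ at width three, and none for $\beta$ or $\tau$ even at width one. (See Section 4.)

3) *What dimension reduction holds for general measures?* At any fixed width and tolerance, one principal submatrix of bounded size decides compatibility up to that tolerance, simultaneously for all $\kappa_G$, Kendall's tau and Gini's gamma. (See Section 5.)

## 2. Tree-structured correlation matrices

### 2.1 Definitions and notation

Let $\mathcal P_d$ be the set of $d\times d$ correlation matrices. Throughout, $G$ is a non-degenerate distribution function, symmetric about zero, with finite second moment. For random variables with continuous margins $F_1,F_2$,
$$\kappa_G(X_1,X_2)=\rho\bigl(G^{-1}(F_1(X_1)),G^{-1}(F_2(X_2))\bigr),$$
where $\rho$ is Pearson's correlation. A matrix is $\kappa_G$-compatible if and only if it is the correlation matrix of a random vector with all margins $G$, and any copula of that vector attains it (Hofert and Koike, 2019, Section 3.1). The $\beta$-compatible and the $\tau$-compatible matrices both form the set
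$$\mathcal P_d^{\mathrm B}=\operatorname{conv}\{ss^\top: s\in\{-1,1\}^d\}.$$

We call $G$ *$r$-spherical* if it is the law of a coordinate of an orthogonally invariant random vector in $\mathbb R^r$. Let $G_r$ be the law of a coordinate of a uniform point on the unit sphere of $\mathbb R^r$. Then $\kappa_{G_1}=\beta$, and $G_2$ is the arcsine law. By Archimedes' theorem $G_3=\mathrm U(-1,1)$, so $\kappa_{G_3}=\rho_{\mathrm S}$. By Khintchine's theorem, a symmetric unimodal $G$ is a scale mixture of $G_3$, and hence is 3-spherical.

**Definition 1 (Layout, width and load).** A *layout* of $P\in\mathcal P_d$ is a rooted tree with leaves $1,\dots,d$ in which each internal node has at least two children. Let $A_v$ be the set of leaves below the node $v$. For internal $v$, let $k_v$ be the rank of the block $(P_{ij})_{i\in A_v,\,j\notin A_v}$, which is zero at the root. For a leaf, set $k_v=1$. The *load* of an internal node $v$ is
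$$\lambda_v=\frac{k_v(k_v+1)}2+\sum_{c\text{ child of }v}\frac{k_c(k_c+1)}2 .$$
The *width* of $P$ is the minimum of $\max_v k_v$ over all binary layouts.

Up to the convention at the leaves, this is the real analogue of the rank-width of Oum and Seymour (2006). Our constructions take a layout as given.

**Example 1 (Matrices of width one and two).**

1) A matrix with unit diagonal is *hierarchical* if $P_{ij}=\rho_{i\wedge j}$ for $i\ne j$. Here $i\wedge j$ is the lowest common ancestor of $i$ and $j$ in some tree, and the $\rho_v$ are arbitrary numbers. Block homogeneous matrices with a common between-group entry are the simplest case. The tree can be made binary by repeating values. Each block in Definition 1 then has identical rows, so the width is one. It is these *hierarchical* block matrices that are meant when block matrices are said to have width one; a block matrix with arbitrary between-group entries can have any width.

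2) If $P_{ij}=a_ia_j\rho_{i\wedge j}+b_ib_j\rho'_{i\wedge j}$ for $i\neq j$, the width is at most two. This includes two-factor and bi-factor models with arbitrary loadings.

3) If $P$ or $P^{-1}$ is pentadiagonal, the layout with $A_v=\{1,\dots,j\}$ shows that the width is at most two. For $P^{-1}$, note that the blocks in Definition 1 keep their rank under inversion.

### 2.2 Splitting subspaces

Fix $P$ and a layout, and write $P_{ij}=\langle x_i,x_j\rangle$ for unit vectors $x_i$ in a Euclidean space. Put
$$H_v=\operatorname{span}\{x_i:i\in A_v\},\qquad H^v=\operatorname{span}\{x_i:i\notin A_v\}.$$
Let $N_v=H_v\cap(H^v)^\perp$ for internal nodes and $N_v=\{0\}$ for leaves. Let $S_v$ be the orthogonal complement of $N_v$ in $H_v$, and let $Q_v$ be the orthogonal projection onto $S_v$.

**Lemma 1 (Properties of $S_v$).** We have $\dim S_v=k_v$. If $v$ is internal, then $N_c\subseteq N_v$ for each child $c$, and $S_v\subseteq\sum_cS_c$. For distinct children $c,c'$ of $v$ and $x\in H_c$, $y\in H_{c'}$,
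$$Q_vx=Q_vQ_cx,\qquad \langle x,y\rangle=\langle Q_cx,Q_{c'}y\rangle. \tag{1}$$

*Proof.* For internal $v$, the inner product on $H_v\times H^v$ has rank $k_v$ and left kernel $N_v$, which gives the dimension. The space $N_c\subseteq H_v$ is orthogonal to $H^c$, which contains $H^v$ and $H_{c'}$. This gives $N_c\subseteq N_v$. It also gives (1), since $x-Q_cx\in N_c$ and $y-Q_{c'}y\in N_{c'}$. Finally, $H_v$ is the orthogonal sum of $\sum_cS_c$ and $\sum_cN_c$, and $S_v$ is orthogonal to the latter. ∎

## 3. Compatibility and attainability for matrices of small width

### 3.1 A nodewise sufficient condition

**Theorem 1 (Attainability of matrices with small loads).** Suppose that $P\in\mathcal P_d$ has a layout with $\lambda_v<(r+1)(r+2)/2$ at every internal node. Then there are finitely valued random unit vectors $\xi_1,\dots,\xi_d$ in $\mathbb R^r$ with
$$\mathbb E\langle\xi_i,\xi_j\rangle=P_{ij},\qquad i,j=1,\dots,d. \tag{2}$$
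Consequently, $P$ is $\kappa_G$-compatible and $\kappa_G$-attainable for every $r$-spherical $G$.

A layout with only one internal node has load $d$, so the case $r=3$ contains the theorem of Devroye and Letac (2015). Theorem 1 says that their bound of nine only has to hold at each node separately.

At a single node we use the standard rank bound for extreme points; see Grone et al. (1990) and Pataki (1998). The nodes are joined so that conditional means are linear, as for the elliptical copula in Kurowicka and Cooke (2006). In a different direction, Wu (2026) obtains rank bounds for semi-definite programs from the rank-width of the cost matrix.

**Lemma 2 (Random isometries at one node).** Let $E_1,\dots,E_m$ be subspaces of a Euclidean space, with dimensions $k_a$ satisfying $\sum_ak_a(k_a+1)<(r+1)(r+2)$. Then there are finitely valued random linear isometries $J_a:E_a\to\mathbb R^r$ such that $\mathbb E\langle J_ax,J_by\rangle=\langle x,y\rangle$ for all $x\in E_a$ and $y\in E_b$.

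*Proof.* Choose an orthonormal basis of each $E_a$. The Gram matrix $\Gamma$ of all these vectors lies in the compact convex set $\mathcal C$ of positive semi-definite matrices with diagonal blocks $I_{k_a}$.

Suppose that $ZZ^\top\in\mathcal C$, where $Z$ has full column rank $s>r$. Counting dimensions gives a symmetric $s\times s$ matrix $D\ne0$ such that the diagonal blocks of $ZDZ^\top$ vanish. Then $Z(I\pm tD)Z^\top\in\mathcal C$ for small $t$, so $ZZ^\top$ is not extreme.

Hence $\Gamma$ is a finite convex combination of elements of $\mathcal C$ of rank at most $r$. Each of these is the Gram matrix of vectors in $\mathbb R^r$ which are orthonormal within each block, and so defines isometries $J_1,\dots,J_m$. ∎

*Proof of Theorem 1.* We construct random isometries $\Phi_v:S_v\to\mathbb R^r$ downwards from the root, where $S_v=\{0\}$.

Suppose that $\Phi_v$ has been constructed. Independently of everything else, draw $J_v$ and $(J_c)_c$ from Lemma 2, applied to $S_v$ and the spaces $S_c$ of the children. Choose an orthogonal matrix $O$ with $OJ_v=\Phi_v$. Using an independent fair coin, let $\tilde O$ be one of the two orthogonal matrices $O$ and $(2\Phi_v\Phi_v^\top-I)O$. Set $\Phi_c=\tilde OJ_c$ for all children $c$.

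The average of the two choices of $\tilde O$ is $\Phi_v\Phi_v^\top O=\Phi_vJ_v^\top$. Therefore, for $x\in S_c$,
$$\mathbb E(\Phi_cx\mid\Phi_v)=\Phi_v\,\mathbb E(J_v^\top J_c)x=\Phi_vQ_vx. \tag{3}$$
At the leaves put $\xi_i=\Phi_ix_i$. Induction upwards from the leaves, using (3) and the first identity in (1), gives
$$\mathbb E(\xi_i\mid\Phi_v)=\Phi_vQ_vx_i,\qquad i\in A_v .$$
Let $i\in A_c$ and $j\in A_{c'}$ for distinct children $c,c'$ of $v$. The constructions below $c$ and below $c'$ use independent randomness, and $\tilde O$ is orthogonal. Thus
$$\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\langle\Phi_cQ_cx_i,\Phi_{c'}Q_{c'}x_j\rangle=\mathbb E\langle J_cQ_cx_i,J_{c'}Q_{c'}x_j\rangle=\langle Q_cx_i,Q_{c'}x_j\rangle=P_{ij}.$$

Finally, let $V$ be orthogonally invariant in $\mathbb R^r$ with margins $G$, and independent of the $\xi_i$. Each $Y_i=\langle\xi_i,V\rangle$ has law $G$. Since $\operatorname{Cov}(V)$ is a multiple of the identity, (2) shows that $(Y_1,\dots,Y_d)$ has correlation matrix $P$. ∎

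**Corollary 1 (Matrices of width at most two).** If $3k(k+1)<(r+1)(r+2)$ and $G$ is $r$-spherical, then every correlation matrix of width at most $k$ is $\kappa_G$-attainable. In particular, this holds for $k=1$ and 2-spherical $G$, and for $k=2$ and symmetric unimodal $G$. Thus every correlation matrix of width at most two is a Spearman's rho matrix.

*Proof.* In an optimal binary layout, all loads are at most $3k(k+1)/2$. ∎

The assumption on $G$ has the right order of magnitude.

**Proposition 1 (A necessary condition on $G$).** If all correlation matrices of width at most $k$ are $\kappa_G$-compatible, then $G$ is $k$-spherical.

*Proof.* Let $a_1,a_2,\dots$ be dense in the unit sphere of $\mathbb R^k$, starting with the standard basis. For $n\ge k$, the Gram matrix of $a_1,\dots,a_n$ has rank $k$ and hence width at most $k$. It is therefore the correlation matrix of some $(Y_1,\dots,Y_n)$ with margins $G$.

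A linear relation among the $a_i$ gives a combination of the $Y_i$ with variance zero. Hence $Y_i=\langle a_i,V_n\rangle$ almost surely, where $V_n=(Y_1,\dots,Y_k)$. The sequence $(V_n)$ is tight. Any weak limit $V$ satisfies $\langle a,V\rangle\sim G$ for all unit vectors $a$, so it is orthogonally invariant by the Cramér–Wold theorem. ∎

Thus, if $G$ is $r$-spherical but not $(r+1)$-spherical, the largest width up to which positive semi-definiteness suffices lies between $\lfloor r/\sqrt3\rfloor$ and $r$.

### 3.2 Hierarchical matrices

For hierarchical matrices, the vectors $\xi_i$ come from a branching random walk on the circle.

**Algorithm 1 (Testing and attaining a hierarchical Spearman's rho matrix).** The input is a binary tree with values $\rho_v$.

1) Set $\sigma_i=1$ at the leaves. Moving upwards, do the following at each node $v$ with children $a,b$.

   - If $|\rho_v|>\sigma_a\sigma_b$, reject.
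   - Otherwise take $p_a,p_b\in\mathbb R^2$ with norms $\sigma_a,\sigma_b$ and inner product $\rho_v$. Let $\sigma_v$ be the distance from the origin to their affine hull.
   - Rotate both points so that their first coordinates equal $\sigma_v$. Write $p_c=\sigma_c(\cos\alpha_c,\sin\alpha_c)$ for $c=a,b$.

2) Draw independent fair signs $\epsilon_v$. Set $\Theta_{\text{root}}=0$, and $\Theta_c=\Theta_v+\epsilon_v\alpha_c$ for each child $c$ of $v$.

3) Draw $V$ uniformly on the unit sphere of $\mathbb R^3$ and return
$$U_i=(1+V_1\cos\Theta_i+V_2\sin\Theta_i)/2,\qquad i=1,\dots,d.$$

**Proposition 2 (Characterization of hierarchical Spearman's rho matrices).** For a hierarchical matrix $P$, the following are equivalent: $P$ is $\rho_{\mathrm S}$-compatible; $P$ is positive semi-definite; Algorithm 1 does not reject. In that case $(U_1,\dots,U_d)$ has standard uniform margins and Spearman's rho matrix $P$.

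*Proof.* Compatible matrices are positive semi-definite. Suppose next that $P_{ij}=\langle x_i,x_j\rangle$. We show by induction that some affine combination $z_v$ of $\{x_i:i\in A_v\}$ has norm $\sigma_v$. Given $z_a$ and $z_b$, we have $\langle z_a,z_b\rangle=\rho_v$, because all entries between $A_a$ and $A_b$ equal $\rho_v$. Hence the algorithm does not reject at $v$. Take $z_v$ to be the point of smallest norm in the affine hull of $z_a,z_b$.

Now suppose that the algorithm does not reject. Since $\sigma_c\cos\alpha_c=\sigma_v$, induction gives $\mathbb E\,e^{\mathrm i(\Theta_j-\Theta_v)}=\sigma_v$ for $j\in A_v$. For $i\in A_a$ and $j\in A_b$, independence yields
$$\mathbb E\cos(\Theta_i-\Theta_j)=\sigma_a\sigma_b\cos(\alpha_a-\alpha_b)=\rho_v .$$
So $\xi_i=(\cos\Theta_i,\sin\Theta_i,0)$ satisfies (2), and the last step of the proof of Theorem 1 applies. ∎

## 4. Limits of exact compatibility tests

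In this section, matrices have rational entries written in binary. The hardness results hold even when an optimal layout is supplied.

### 4.1 Blomqvist's beta and Kendall's tau

**Theorem 2 (NP-completeness at width one).** Deciding $\beta$-compatibility, or equivalently $\tau$-compatibility, is NP-complete for hierarchical correlation matrices. This holds already for block homogeneous correlation matrices in which all between-group entries are equal.

We reduce from positive 2-in-4 satisfiability, which is NP-complete by the dichotomy theorem of Schaefer (1978). After padding, an instance is a $p\times p$ matrix $A$ of non-negative integers with row sums $0$ or $4$. It is *solvable* if $Ax=A\mathbf 1/2$ for some $x\in\{0,1\}^p$.

We first encode the instance in digits, in the manner of Karp (1972). The encoding is arranged so that the resulting equation has many short homogeneous solutions.

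**Lemma 3 (Encoding by one equation).** Let $n=2p+2$ and $b=4p+5$. One can compute in polynomial time positive integers $w_1,\dots,w_n$, with sum $W$ and $\max_jw_j\le2\min_jw_j$, such that:

1) if the instance is solvable, then $w^\top y=W/2$ for some $y\in\{0,1\}^n$;

2) if $w^\top y=W/2$ for some vector $y$ of non-negative integers, then the instance is solvable;

3) every point of $F=w^\perp$ is within Euclidean distance $2nb^2$ of $F\cap\mathbb Z^n$.

*Proof.* Index the coordinates by $(i,e)$ with $0\le i\le p$ and $e\in\{0,1\}$. Put $K=b^{2p+2}$ and
$$w_{00}=w_{01}=K,\qquad w_{ie}=K+b^{2i}+e\sum_{l=1}^pA_{li}b^{2l-1}\quad(1\le i\le p).$$
All weights lie in $[K,2K]$, and
$$W/2=(p+1)K+\sum_{i=1}^pb^{2i}+\sum_{l=1}^p\tfrac12(A\mathbf 1)_l\,b^{2l-1}<(p+2)K .$$

For 1), take $y_{00}=1$, $y_{01}=0$, $y_{i1}=x_i$ and $y_{i0}=1-x_i$.

For 2), the last inequality gives $\mathbf 1^\top y\le p+1$. Every coefficient in
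$$w^\top y=(\mathbf 1^\top y)K+\sum_{i=1}^p(y_{i0}+y_{i1})b^{2i}+\sum_{l=1}^p\Bigl(\sum_{i=1}^pA_{li}y_{i1}\Bigr)b^{2l-1}$$
is therefore less than $b$. Comparing digits shows that $x_i=y_{i1}$ solves the instance.

For 3), let $u_{ie}$ be the standard basis vectors and $g_i=u_{i0}-u_{00}$, so that $w^\top g_i=b^{2i}$. Consider the $n-1$ integer vectors
$$u_{01}-u_{00},\qquad u_{00}-b^2g_p,\qquad g_{i+1}-b^2g_i\quad(1\le i<p),$$
$$b(u_{i1}-u_{i0})-\sum_{l=1}^pA_{li}g_l\quad(1\le i\le p).$$
They lie in $F$ and have norm at most $4b^2$. Together with $g_1$ they span $\mathbb R^n$, so they form a basis of $F$. Rounding the coefficients in this basis proves 3). ∎

*Proof of Theorem 2.* Membership in $\mathcal P_d^{\mathrm B}$ is in NP (Pitowsky, 1991), so it remains to prove hardness.

*Construction.* With the notation of Lemma 3, put
$$m=50n^2b^2,\qquad c=m(2m-\tfrac12),\qquad \theta=\frac m{m-1/2},$$
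$$D=c\bigl(W\operatorname{diag}(1/w_j)-\mathbf 1\mathbf 1^\top\bigr).$$
We have $Dw=0$ and $n/2\le W/w_j\le2n$. On $\mathbf 1^\perp$, the quadratic form of $D$ is at least $cn/2$ times the squared norm. By the min-max principle, the $n-1$ eigenvalues of $D$ on $F$ are thus at least $cn/2$. Also $\operatorname{tr}D\le2cn^2$.

Add a coordinate with index $0$, and define
$$\mu=\bigl(1,-(m-\tfrac12)\mathbf 1\bigr),\qquad M=\theta\mu\mu^\top+(0\oplus D),\qquad t=1/\operatorname{tr}M .$$
The matrix $M$ is positive semi-definite and annihilates $\omega=((m-\frac12)W,\,w)$. With $m_0=1$ and $m_1=\dots=m_n=m$, direct calculation gives $M_{jl}=-m_jm_l$ for $j\ne l$.

Let $P$ have groups $j=0,\dots,n$ of sizes $2m_j$ and between-group entry $-t$. Define the within-group entries $\rho_j$ by
$$\frac{1+(2m_j-1)\rho_j}{2m_j}=\frac{tM_{jj}}{m_j^2}\in[0,1].$$
On vectors supported in group $j$ with sum zero, $P$ acts as multiplication by $1-\rho_j\ge0$. On the halved group indicators, its quadratic form has matrix $tM$. Hence $P$ is a correlation matrix. Its size and its entries are computable in polynomial time, and $d=2+2mn$ is polynomial in $p$.

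We claim that $P\in\mathcal P_d^{\mathrm B}$ if and only if
$$\mathbb E\,ZZ^\top=tM\quad\text{for some random integer vector $Z$ with }|Z_j|\le m_j. \tag{4}$$
Given random signs with second moment matrix $P$, let $Z_j$ be half the sum over group $j$. Conversely, given $Z$, choose independently in each group a uniformly random sign vector with sum $2Z_j$. By exchangeability within groups, these signs have second moment matrix $P$.

*Condition (4) implies solvability.* Under (4) we have $\omega^\top Z=0$ almost surely, and $Z_0\neq0$ with positive probability. After a change of sign, some integer vector $z$ satisfies $z_0=1$, $|z_j|\le m$ and $\omega^\top z=0$. The numbers $y_j=z_j+m$, $1\le j\le n$, are non-negative and satisfy $w^\top y=W/2$. So the instance is solvable by Lemma 3.

*Solvability implies (4).* Take $y$ from Lemma 3 1), and let $s=2y-\mathbf 1\in F$. The vectors $z_\pm=\mu\pm(0,s/2)$ are integral and obey the bounds in (4). Moreover,
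$$M=\frac\theta2\bigl(z_+z_+^\top+z_-z_-^\top\bigr)+(0\oplus D'),\qquad D'=D-\frac\theta4ss^\top .$$
The matrix $D'$ has range in $F$. Its eigenvalues on $F$ are at least $cn/2-n/2\ge cn/4$, and its trace is at most $2cn^2$.

We show that $D'$ is a non-negative combination of the matrices $zz^\top$ with $z\in F\cap\mathbb Z^n$ and $\|z\|\le m$. Otherwise, Farkas' lemma gives a symmetric operator $H$ on $F$ of norm one such that $\operatorname{tr}(HD')<0$ and $z^\top Hz\ge0$ for all such $z$.

For a unit vector $u\in F$, Lemma 3 3) provides such a $z$ within distance $2nb^2$ of $48n^2b^2u$. It is proportional to $u+e$ with $\|e\|\le1/(24n)$. Hence
$$u^\top Hu\ge-2\|e\|-\|e\|^2\ge-\frac1{8n}.$$
It follows that $H$ has the eigenvalue $1$, with unit eigenvector $u_0$ say, and that $H+I/(8n)-u_0u_0^\top$ is positive semi-definite. Then
$$\operatorname{tr}(HD')\ge \frac{cn}4-\frac{2cn^2}{8n}=0,$$
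which is a contradiction.

Therefore $M=\sum_z\gamma_zzz^\top$ with $\gamma_z\ge0$, where $z$ runs over non-zero integer vectors obeying the bounds in (4). Taking traces gives $t\sum_z\gamma_z\le1$. Let $Z=z$ with probability $t\gamma_z$, and $Z=0$ otherwise. This proves (4). ∎

### 4.2 Spearman's rho

The cut polytope appears inside the set of Spearman's rho matrices at a cost of two in width. Let $\mathcal A\subset\mathbb R^r$ consist of the $r^2$ rational unit vectors $e_p$ and $(3e_p\pm4e_q)/5$, $p<q$. For $P=(\langle x_j,x_l\rangle)\in\mathcal P_d$, let $\hat P\in\mathcal P_{r^2d}$ be the Gram matrix of
$$\hat x_{j,a}=(a_1,\dots,a_{r-1},a_rx_j),\qquad 1\le j\le d,\quad a\in\mathcal A .$$
Its entries are $\sum_{p<r}a_pa'_p+a_ra'_rP_{jl}$. The next proof uses the fourth moment argument of Wang et al. (2019) in its equality case.

**Proposition 3 (Lifting the cut polytope).** The matrix $\hat P$ is $\kappa_{G_r}$-compatible if and only if $P\in\mathcal P_d^{\mathrm B}$. If $P$ has width $k$, then $\hat P$ has width at most $k+r-1$.

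*Proof.* In a layout of $P$, replace each leaf $j$ by a binary tree on the indices $(j,a)$. Inside such a tree the vectors span at most $r$ dimensions. At all other nodes, the formula for the entries bounds the rank by $r-1+k$. This proves the second statement.

Let $V$ be uniform on the unit sphere of $\mathbb R^r$. If $P=\mathbb E\,ss^\top$ for random signs $s$, taken independent of $V$, then the variables
$$Y_{j,a}=\langle a,(V_1,\dots,V_{r-1},s_jV_r)\rangle$$
have law $G_r$ and correlation matrix $\hat P$.

Conversely, let $(Y_{j,a})$ have margins $G_r$ and correlation matrix $\hat P$. Put $Y^{(j)}=(Y_{j,e_1},\dots,Y_{j,e_r})$. Linear relations among the $\hat x_{j,a}$ hold almost surely among the $Y_{j,a}$. Hence $Y_{j,a}=\langle a,Y^{(j)}\rangle$, and the first $r-1$ coordinates of $Y^{(j)}$ do not depend on $j$. The identity
$$(3y_p+4y_q)^4+(3y_p-4y_q)^4=162y_p^4+1728y_p^2y_q^2+512y_q^4$$
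shows that $\|y\|^4$ is a linear combination of the functions $\langle a,y\rangle^4$, $a\in\mathcal A$. Thus $\mathbb E\|Y^{(j)}\|^4=\mathbb E\|V\|^4=1$. Since also $\mathbb E\|Y^{(j)}\|^2=1$, we obtain $\|Y^{(j)}\|=1$ almost surely.

The last coordinates therefore have a common absolute value $\Lambda$, so $Y_{j,e_r}=\Lambda s_j$ for random signs $s_j$. Then $P=\mathbb E(r\Lambda^2ss^\top)$ with $\mathbb E(r\Lambda^2)=1$. Hence $P\in\mathcal P_d^{\mathrm B}$. ∎

Combining Proposition 3 with Theorem 2 gives the following.

**Theorem 3 (Sharpness of Corollary 1).** For every fixed $r\ge1$, deciding $\kappa_{G_r}$-compatibility is NP-hard for correlation matrices of width at most $r$. In particular, deciding $\rho_{\mathrm S}$-compatibility is NP-hard at width three.

**Example 2 (An incompatible matrix of width three).** Let $P$ be the $3\times3$ correlation matrix with off-diagonal entries $-1/2$. It has width one. It is not in $\mathcal P_3^{\mathrm B}$, since three signs cannot sum to zero. For $r=3$, the lift $\hat P$ is a correlation matrix of width three which is not a Spearman's rho matrix.

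## 5. Dimension reduction for general measures of concordance

For a measure of concordance $\kappa$, let $\Delta_\kappa(P)$ be the infimum of $\max_{i,j}|P_{ij}-P'_{ij}|$ over all $\kappa$-compatible matrices $P'$. Write $P_R$ for the principal submatrix with index set $R$.

**Theorem 4 (A representative submatrix).** For every $k\ge1$ and $\varepsilon>0$ there is an integer $N$ with the following property. For every $d$ and every $P\in\mathcal P_d$ of width at most $k$, there are a set $R\subseteq\{1,\dots,d\}$ with $|R|\le N$ and a random map $\varphi:\{1,\dots,d\}\to R$ such that
$$\mathbb E\,|P_{\varphi(i)\varphi(j)}-P_{ij}|\le\varepsilon,\qquad i,j=1,\dots,d. \tag{5}$$
Consequently, every measure of concordance $\kappa$ with convex compatible sets satisfies
$$\Delta_\kappa(P_R)\le\Delta_\kappa(P)\le\Delta_\kappa(P_R)+\varepsilon. \tag{6}$$

Convexity holds for Kendall's tau. It also holds for all measures that are affine in the copula, such as $\kappa_G$ and Gini's gamma; see Koike and Hofert (2020). For affine measures the proof gives a model as well. If $U$ has uniform margins, attains $P_R$ and is independent of $\varphi$, then $(U_{\varphi(1)},\dots,U_{\varphi(d)})$ attains $P$ up to $\varepsilon$.

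The proof first reduces the layout to bounded depth and then removes repeated branches.

### 5.1 Reduction to bounded depth

Fix $0<\varepsilon\le1$ and a binary layout with all $k_v\le k$. Let $B_v=\sum_cS_c$ for internal nodes, summing over the children, and $B_v=S_v$ for leaves. These spaces have dimension at most $n=2k$. Let $\Pi_v$ be the orthogonal projection onto $B_v$.

**Lemma 4 (Markov property).** If $w$ lies on the path between $u$ and $v$, then
$$\Pi_u\Pi_v=\Pi_u\Pi_w\Pi_v. \tag{7}$$

*Proof.* Consider the edge above a node $c$. For $v$ in the subtree of $c$, we have $B_v\subseteq S_c\oplus N_c$. For $u$ outside it, $B_u$ is a sum of spaces $S_{c'}$, where $c'$ equals $c$, is an ancestor of $c$, or has no leaf in common with $c$. By Lemma 1, each of these is orthogonal to $N_c$. Hence $\Pi_u\Pi_v=\Pi_uQ_c\Pi_v$. By transposition, this holds whenever $u$ and $v$ are on opposite sides of the edge.

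For $w\neq v$, apply this to the edge leading from $w$ towards $v$, with lower end $c$. Since $S_c\subseteq B_w$, we get $\Pi_w\Pi_v=Q_c\Pi_v$, and (7) follows. ∎

Say that a node $o$ *separates* $u$ and $v$ if, in operator norm,
$$\|\Pi_u\Pi_v-\Pi_u\Pi_o\Pi_v\|\le\varepsilon .$$
Within a connected subtree $T$, define the depth of a set of nodes recursively. A set with at most one element has depth $0$. A set has depth at most $h+1$ if it can be partitioned into sets of depth at most $h$ so that one node of $T$ separates all pairs from different parts. Passing to a subset does not increase the depth.

The next lemma combines the shifting technique of Baker (1994) with an induction on the number of directions that persist along the tree.

**Lemma 5 (Covering by sets of bounded depth).** For every $0<\eta\le1$ there are $h$ and $L$, depending only on $n,\varepsilon,\eta$, and sets of nodes $I_1,\dots,I_L$ of depth at most $h$ such that each node is missing from at most $\eta L$ of them.

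*Proof.* Let $s_j(u,v)$ be the $j$th largest singular value of $\Pi_u\Pi_v$, with $s_0=1$ and $s_{n+1}=0$. By (7), $s_j$ cannot increase when the path from $u$ to $v$ is extended. Also, the product $s_1\cdots s_j$ is submultiplicative along paths (Horn and Johnson, 1991, Theorem 3.3.4).

Put $\delta=\varepsilon^2/(3n)$. Call a connected subtree with top node $o$ *$j$-stable* if $s_j(o,v)\ge1-\delta$ for all its other nodes $v$. We prove the assertion for all $j$-stable subtrees and all $\eta$, by downward induction on $j$. An $(n+1)$-stable subtree is a single node, which starts the induction. The whole layout is $0$-stable.

*Step 1: Pieces.* Let $T$ be $j$-stable with top node $o$, where $j\le n$. The first *piece* consists of $o$ and all $v\in T$ with $s_{j+1}(o,v)\ge1-\delta$. It is connected. Remove it, and repeat in each remaining component with its own top node. This partitions $T$ into $(j+1)$-stable pieces. The *layer* of a piece, and of its nodes, is the number of pieces above it.

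Choose an integer $g>n$ with $(1-\delta)^{g-n}\le\delta$. Let $a,b$ be top nodes of pieces, where $b$ is a descendant of $a$ lying $g$ layers lower. We claim that
$$\|(I-\Pi_o)\Pi_a\Pi_b\|\le\varepsilon. \tag{8}$$
Between consecutive top nodes, $s_{j+1}<1-\delta$. Hence $(s_1\cdots s_{j+1})(a,b)\le(1-\delta)^g$. On the other hand, $s_i(a,b)\ge s_j(o,b)\ge1-\delta$ for $i\le j$. Therefore $s_{j+1}(a,b)\le\delta$. Using the Frobenius norm and (7), we obtain
$$\|(I-\Pi_o)\Pi_a\Pi_b\|_{\mathrm F}^2=\|\Pi_a\Pi_b\|_{\mathrm F}^2-\|\Pi_o\Pi_b\|_{\mathrm F}^2\le j+n\delta^2-j(1-\delta)^2\le3n\delta=\varepsilon^2,$$
which proves (8).

*Step 2: Windows.* Let $M=\lceil2g/\eta\rceil$ and $t\in\{0,\dots,M-1\}$. Delete the edge above each piece whose layer is congruent to $t$ modulo $M$. Call the resulting components *windows*; each contains at most $M$ layers. A node is *kept* unless its layer is congruent to one of $t,\dots,t+g-1$.

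Any two kept nodes $u,v$ in different windows are separated by $o$. Indeed, the path between them contains a deleted edge. Let $a$ be its lower end, and suppose that $v$ is on the side of $a$. Since $v$ is kept, the path from $a$ to $v$ contains a node $b$ as in Step 1. By (7),
$$\Pi_u\Pi_v-\Pi_u\Pi_o\Pi_v=\Pi_u(I-\Pi_o)\Pi_a\Pi_b\Pi_v,$$
and (8) applies.

*Step 3: The sets.* Apply the induction hypothesis with $\eta'=\eta/(2M)$ to each piece $U$. It gives sets $I_1(U),\dots,I_{L'}(U)$ of depth at most $h'$, where $h'$ and $L'$ do not depend on $U$. If $U$ meets the path from $o$ to $v$, let $q_U(v)$ be the last node of $U$ on that path.

Let $I_{t,l}$ consist of the kept nodes $v$ such that $q_U(v)\in I_l(U)$ for every such piece $U$ in the window of $v$. For each $v$, at most $M$ pieces are involved. So each node is missing from at most a fraction $g/M+M\eta'\le\eta$ of the $ML'$ sets $I_{t,l}$.

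*Step 4: Their depth.* Fix $t$ and $l$. For a piece $U$, let $I^U$ be the set of nodes of $I_{t,l}$ that lie in or below $U$ and in the same window. The map $q=q_U$ sends $I^U$ into $I_l(U)$. If $q(u)\ne q(v)$ and $o'\in U$, then (7) gives
$$\Pi_u\Pi_v-\Pi_u\Pi_{o'}\Pi_v=\Pi_u\bigl(\Pi_{q(u)}\Pi_{q(v)}-\Pi_{q(u)}\Pi_{o'}\Pi_{q(v)}\bigr)\Pi_v .$$
Hence the successive partitions of $I_l(U)$ pull back to admissible partitions of $I^U$. After $h'$ steps, the parts are the fibers of $q$.

The fiber over a node $w$ consists of the sets $I^{U'}$, for the pieces $U'$ of this window attached to $w$, and possibly $w$ itself. These parts are separated by $w$, by (7). Induction over the layers shows that $I_{t,l}$ meets each window in a set of depth at most $M(h'+1)$. By Step 2, $I_{t,l}$ has depth at most $M(h'+1)+1$. ∎

### 5.2 Selection of representatives

We now use a randomized version of the pruning of trees of bounded height; compare Gajarský and Hliněný (2015).

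*Proof of Theorem 4.* Apply Lemma 5 with $\eta=\varepsilon$. Let $I$ be the set of leaves in one of the resulting sets, and assume that it is non-empty. There are nested partitions of $I$ at levels $0,\dots,h$, starting with $\{I\}$ and ending with singletons. Each part $C$ at a level less than $h$ has a node $o(C)$ which separates members of different subparts. If $i$ and $j$ belong to different subparts of $C$, we say that they *split* at the level of $C$. Since $x_i\in B_i$ and $x_j\in B_j$, in that case
$$|P_{ij}-\langle\Pi_{o(C)}x_i,\Pi_{o(C)}x_j\rangle|\le\varepsilon .$$

*Labels.* Partition the unit ball of $\mathbb R^n$ into finitely many cells of diameter at most $\varepsilon$. Embed each $B_{o(C)}$ isometrically in $\mathbb R^n$. The *label* of $i\in I$ lists the cells containing $\Pi_{o(C)}x_i$, for the parts $C\ni i$ at levels $0,\dots,h-1$. If $i',j'$ have the same labels as $i,j$ and split at the same level, then
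$$|P_{ij}-P_{i'j'}|\le4\varepsilon. \tag{9}$$

*Types.* Put $m=\lceil1/\varepsilon\rceil$. The *type* of a singleton at level $h$ is its label. The type of any other part records its number of subparts of each type, truncated at $m$. In each part, mark $m$ subparts of each type, or all of them if there are fewer. Let $R_I$ be the set of leaves reached from $I$ through marked parts only. The number of types, and hence $|R_I|$, is bounded in terms of $k$ and $\varepsilon$.

*The random map.* We map parts to parts of the same level and type, starting with $I\mapsto I$. Suppose that $C\mapsto C'$, and consider the subparts of $C$ of one type. If there are fewer than $m$, then $C'$ has equally many, and we map them bijectively. Otherwise we map each of them, independently and uniformly, to one of the $m$ marked subparts of $C'$ of that type.

At level $h$ we obtain a label-preserving map $\varphi_I:I\to R_I$. Two distinct subparts of a part have the same image with probability at most $1/m\le\varepsilon$. So for distinct $i,j\in I$, the images split at the same level as $i,j$ with probability at least $1-\varepsilon$.

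Now choose one of the $L$ sets uniformly at random. Let $\varphi=\varphi_I$ on its set of leaves $I$, and $\varphi=1$ elsewhere. Let $R$ be the union of $\{1\}$ and all the sets $R_I$. For $i\ne j$, inequality (9) applies to $(i',j')=(\varphi(i),\varphi(j))$ with probability at least $1-3\varepsilon$. Otherwise the error is at most $2$. The expected error is thus at most $10\varepsilon$, and rescaling $\varepsilon$ proves (5).

The first inequality in (6) follows by taking margins. For the second, let $(X_i)_{i\in R}$ have $\kappa$-matrix $P'$. For each value of $\varphi$, the vector $(X_{\varphi(1)},\dots,X_{\varphi(d)})$ has $\kappa$-matrix $(P'_{\varphi(i)\varphi(j)})$. By convexity, the expectation of this matrix is compatible. By (5), it differs from $P$ entrywise by at most $\max_{i,j\in R}|P'_{ij}-P_{ij}|+\varepsilon$. ∎

**Remark 1 (The restriction on the width).** Theorem 4 fails for unrestricted correlation matrices. For every $N$, the Max-Cut instances of Khot and Saket (2009) yield a correlation matrix whose $N\times N$ principal submatrices all lie in the cut polytope, while $\Delta_\beta$ exceeds an absolute constant.

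## 6. Conclusion and discussion

We determined the width at which positive semi-definiteness ceases to characterize Spearman's rho matrices. Up to width two, every correlation matrix is attainable in every dimension (Corollary 1), and Algorithm 1 solves the hierarchical case completely. At width three, exact compatibility is NP-hard (Theorem 3). For the arcsine score, the same transition occurs between widths one and two. For Kendall's tau and Blomqvist's beta, a two-level hierarchy is already hard (Theorem 2).

If a fixed entrywise error is allowed, the dimension can be eliminated at every fixed width, for all measures with convex compatible sets (Theorem 4). This is consistent with Section 4, whose reductions use entries with many digits.

The bound on $N$ obtained here is of tower type, so Theorem 4 is a structural result and does not yet give a practical algorithm. It remains open whether the problems of Section 4 stay hard for entries with polynomially bounded denominators. It is also open to find the exact threshold width for a general $G$, which Section 3 locates up to a factor of about $\sqrt3$.
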